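\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oR}{\overline{\R}}
\newcommand{\ox}{\bar{x}}
\newcommand{\ov}{\bar{v}}
\newcommand{\ph}{\varphi}
\newcommand{\hph}{\widehat{\varphi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\cnv}{cnv}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}

\title{\bf Elementary Proofs of Convexity Characterizations via the Variational Modulus of Convexity}
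\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. Phat and Rockafellar recently proved that a nonnegative variational modulus of convexity characterizes the convexity of locally Lipschitz functions and of hypoconvex functions, as well as the local convexity of closed sets. We give short proofs of these theorems in full generality. All three follow from Schwarz's classical maximum argument on a line segment. For functions, the argument applies directly. For a closed set, two estimates on nearest points allow it to be applied to the squared distance function. The proofs need no nonsmooth mean value theorem, no second-order calculus of Moreau envelopes, and no characterization theorem for variational convexity.}

\section{Introduction}

A $\mathcal C^2$ function on an open convex set is convex exactly when the least eigenvalue of its Hessian is everywhere nonnegative. Nonsmooth versions of this test have been obtained with second-order directional derivatives \cite{GI,HN}, second-order subdifferentials \cite{CH,CLMN}, and second subderivatives \cite{Phat}. Tests for sets with suitably structured boundaries appear in \cite{CY}.

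\medskip
Rockafellar's theory of variational convexity \cite{R19,R26a} supplies a substitute for the least eigenvalue, the variational modulus of convexity $\cnv\ph(x|v)$ of \cite{R26b}; see also \cite{Gf}. Phat and Rockafellar \cite{PR} showed that this modulus detects ordinary convexity. Their main theorem for functions says that a locally Lipschitz function on an open convex set is convex if and only if its modulus is nonnegative at every point for every subgradient \cite[Theorem~3.6]{PR}. They proved counterparts for hypoconvex functions \cite[Theorem~3.10]{PR} and for arbitrary closed sets \cite[Theorem~5.6]{PR}.

\medskip
The proofs in \cite{PR}, which are the only ones we know, build on one another. The Lipschitz case combines the subgradient characterization of variational convexity, a covering argument, a chain rule and a mean value theorem for symmetric subdifferentials, and a local-to-global principle. The hypoconvex case adds two theorems on Moreau envelopes \cite{AR,Wang}. The case of sets further requires a formula for the modulus from \cite{R26b}, an exact formula for strict second subderivatives of Moreau envelopes \cite[Lemma~5.3]{PR}, and a passage from convexity of the envelope back to variational convexity as in \cite{KMP}.

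\medskip
The present paper replaces these tools by one observation. When a quadratic lower estimate at $x$ is evaluated at $x+hw$ and $x-hw$ and the results are added, the subgradient cancels. What remains is a bound on a second difference, and such bounds yield global convexity by an old argument of Schwarz. We use this in two ways.
\begin{itemize}
\item Theorem~\ref{thm:fun} proves \cite[Theorem~3.6, Corollary~3.8, Theorems~3.10 and~4.1]{PR} together. The local statement \cite[Theorem~3.4]{PR} is no longer needed as an intermediate step, and we derive it separately from the definition.
\item Theorem~\ref{thm:set} proves \cite[Theorem~5.6]{PR}, again assuming only that the set is closed. The second-order calculus of envelopes is replaced by the inequality $\frac12\|v'\|^2-\frac12\|v\|^2\ge\la v,v'-v\ra$.
\end{itemize}
Section~\ref{sec:pre} collects the definitions and the textbook facts that we use. Section~\ref{sec:fun} treats functions, Section~\ref{sec:set} treats sets, and Section~\ref{sec:end} contains closing comments. The origins of the individual ingredients are given in Remarks~\ref{rem:fun} and~\ref{rem:set}.

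\section{Preliminaries from Variational Analysis}\label{sec:pre}

We work in Euclidean space $\R^n$, with open balls $B(x,r)$, and put $\oR:=(-\infty,\infty]$. The function $\ph:\R^n\to\oR$ is always proper and lower semicontinuous (l.s.c.). We write $\partial\ph$ for the limiting subdifferential and $N_\Omega$ for the limiting normal cone, as in \cite{RW}. The indicator function $\delta_\Omega$ equals $0$ on $\Omega$ and $\infty$ elsewhere. A set $\Omega$ is \emph{locally convex} if each $x\in\Omega$ admits $r>0$ such that $\Omega\cap B(x,r)$ is convex.

For $s\in\R$, a function $f$ is \emph{$s$-convex} on a convex set $C$ if $f-\frac s2\|\cdot\|^2$ is convex there, that is,
\begin{equation}\label{eq:sconv}
f((1-t)a+tb)\le(1-t)f(a)+tf(b)-\frac s2t(1-t)\|b-a\|^2\quad\text{for all }a,b\in C,\ t\in(0,1).
\end{equation}
It is \emph{hypoconvex} if it is $s$-convex on $\R^n$ for some $s<0$.

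\begin{Definition}[variational convexity and its modulus \cite{R26a,R26b}]\label{def:vc}
The function $\ph$ is \emph{variationally $s$-convex} at $\ox$ for $\ov\in\partial\ph(\ox)$ if one can find convex neighborhoods $U$ of $\ox$ and $V$ of $\ov$, a number $\eps>0$, and an $s$-convex function $\hph$ with $\hph\le\ph$ on $U$ such that
\[
(U\times V)\cap\gph\partial\hph=\big\{(x,v)\in(U\times V)\cap\gph\partial\ph\ \big|\ \ph(x)<\ph(\ox)+\eps\big\}
\]
and $\hph(x)=\ph(x)$ for every $(x,v)$ in this set. For $s=0$ we say \emph{variationally convex}. The \emph{variational modulus of convexity} $\cnv\ph(\ox|\ov)$ is the supremum of all $s$ for which the property holds.
\end{Definition}

\begin{Definition}[strict second subderivative \cite{R26b}]\label{def:d2}
For $\ov\in\partial\ph(\ox)$ and $w\in\R^n$, set
\[
d_*^2\ph(\ox|\ov)(w):=\liminf_{\substack{t\downarrow0,\ w'\to w,\ \ph(x)\to\ph(\ox)\\ (x,v)\to(\ox,\ov),\ v\in\partial\ph(x)}}
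\frac{\ph(x+tw')-\ph(x)-t\la v,w'\ra}{\frac12t^2}.
\]
\end{Definition}

From convex and variational analysis we use only the following first-order facts.
\begin{itemize}
\item[\bf(F1)] If $\ph$ is Lipschitz around $\ox$, then the sets $\partial\ph(x)$ are nonempty and uniformly bounded for $x$ near $\ox$. Moreover, if $x_k\to\ox$, $v_k\in\partial\ph(x_k)$, and $v_k\to\ov$, then $\ov\in\partial\ph(\ox)$ \cite[8.7, 9.13]{RW}.
\item[\bf(F2)] If $f$ is $s$-convex on a convex neighborhood $U$ of $x$ and $v\in\partial f(x)$, then $f(y)\ge f(x)+\la v,y-x\ra+\frac s2\|y-x\|^2$ for all $y\in U$ \cite[8.8(c), 8.12]{RW}.
\item[\bf(F3)] If $\ph$ is convex, then the relative interior $C$ of $\dom\ph$ is nonempty and convex, $\ph$ is continuous relative to $C$, and $\partial\ph$ is nonempty on $C$. For $c\in C$, $x\in\dom\ph$, and $0<\tau\le1$, the point $x^\tau:=(1-\tau)x+\tau c$ lies in $C$, and $\ph(x^\tau)\to\ph(x)$ as $\tau\downarrow0$ \cite[Theorems~6.1, 6.2, 7.5, 10.1, 23.4]{R70}. Adding a quadratic preserves these properties, so they also hold for hypoconvex $\ph$.
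\item[\bf(F4)] If $\Omega$ is nonempty and closed, then $\partial\delta_\Omega=N_\Omega$, and $z-x\in N_\Omega(x)$ whenever $x$ is a point of $\Omega$ nearest to $z$ \cite[6.16, 8.14]{RW}.
\end{itemize}

\section{Convexity of Functions via Second Differences}\label{sec:fun}

Two lemmas precede the main result of this section. The first unwinds the definitions.

\begin{Lemma}[quadratic lower estimates]\label{lem:def}
For $\ov\in\partial\ph(\ox)$ and $s\in\R$, each of the following assertions implies the next:
\begin{itemize}
\item[\bf(a)] $\ph$ is $s$-convex on a closed ball $D$ of positive radius centered at $\ox$.
\item[\bf(b)] $\ph$ is variationally $s$-convex at $\ox$ for $\ov$.
\item[\bf(c)] $\cnv\ph(\ox|\ov)\ge s$.
\item[\bf(d)] $d_*^2\ph(\ox|\ov)(w)\ge s\|w\|^2$ for all $w\in\R^n$.
\item[\bf(e)] For every $\sigma<s$ there is $\eps>0$ such that
\begin{equation}\label{eq:lower}
\ph(y)\ge\ph(x)+\la v,y-x\ra+\frac\sigma2\|y-x\|^2
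\end{equation}
whenever $x,y\in B(\ox,\eps)$, $v\in\partial\ph(x)\cap B(\ov,\eps)$, and $\ph(x)<\ph(\ox)+\eps$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a)$\Rightarrow$(b). Take $\hph:=\ph+\delta_D$, $U:=\operatorname{int}D$, and $V:=B(\ov,1)$. By (F2) with $y=\ox$, the values $\ph(x)$ are bounded above for $(x,v)\in(U\times V)\cap\gph\partial\ph$. Hence Definition~\ref{def:vc} holds with any sufficiently large $\eps$.

(b)$\Rightarrow$(c) holds by definition.

(c)$\Rightarrow$(d). For $\sigma<s$, Definition~\ref{def:vc} holds with a $\sigma$-convex function $\hph$. Along the limit in Definition~\ref{def:d2} we eventually have $v\in\partial\hph(x)$, $\hph(x)=\ph(x)$, and $\hph(y)\le\ph(y)$ for $y:=x+tw'$. Then (F2) for $\hph$ gives \eqref{eq:lower}, so $d_*^2\ph(\ox|\ov)(w)\ge\sigma\|w\|^2$. Let $\sigma\uparrow s$.

(d)$\Rightarrow$(e). Suppose that, for some $\sigma<s$, triples $(x_k,y_k,v_k)$ violate (e) with $\eps=1/k$. Then $0<t_k:=\|y_k-x_k\|\to0$, and $\ph(x_k)\to\ph(\ox)$ by lower semicontinuity. A subsequence of $(y_k-x_k)/t_k$ tends to a unit vector $w$. The failure of \eqref{eq:lower} gives $d_*^2\ph(\ox|\ov)(w)\le\sigma$, contrary to (d).
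\end{proof}

The second lemma is Schwarz's argument in the form that we need.

\begin{Lemma}[Schwarz's criterion]\label{lem:schwarz}
Let $C\subset\R^n$ be convex, $f:C\to\R$ continuous, and $s\in\R$. Suppose that for each $x\in C$ there is some $v\in\R^n$ with
\begin{equation}\label{eq:point}
\liminf_{y\to x,\ y\in C\setminus\{x\}}\frac{f(y)-f(x)-\la v,y-x\ra}{\frac12\|y-x\|^2}\ge s.
\end{equation}
Then $f$ is $s$-convex on $C$.
\end{Lemma}

\begin{proof}
Fix $\sigma<s$ and distinct $a,b\in C$. For $t\in[0,1]$, put $x_t:=(1-t)a+tb$ and
\[
\theta(t):=f(x_t)-(1-t)f(a)-tf(b)+\frac\sigma2t(1-t)\|b-a\|^2.
\]
Let $0<t<1$. For small $h>0$, the quotient in \eqref{eq:point} at $x=x_t$ exceeds $\sigma$ for both $y=x_{t+h}$ and $y=x_{t-h}$. Adding the two inequalities cancels $v$ and gives
\[
f(x_{t+h})+f(x_{t-h})-2f(x_t)>\sigma h^2\|b-a\|^2,
\]
that is, $\theta(t+h)+\theta(t-h)>2\theta(t)$. So the continuous function $\theta$ cannot attain its maximum in $(0,1)$. Since $\theta(0)=\theta(1)=0$, we get $\theta\le0$. Letting $\sigma\uparrow s$ yields \eqref{eq:sconv}.
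\end{proof}

We can now prove the characterization of Phat and Rockafellar for functions.

\begin{Theorem}[convexity of locally Lipschitz and hypoconvex functions \cite{PR}]\label{thm:fun}
Let $\ph:\R^n\to\oR$ be proper and l.s.c., let $O\subset\R^n$ be open and convex, and let $s\in\R$. Assume either that $\ph$ is locally Lipschitz on $O$, or that $\ph$ is hypoconvex and $O=\R^n$. Then the following are equivalent:
\begin{itemize}
\item[\bf(i)] $\ph$ is $s$-convex on $O$.
\item[\bf(ii)] $\cnv\ph(x|v)\ge s$ for all $x\in O$ and $v\in\partial\ph(x)$.
\item[\bf(iii)] $d_*^2\ph(x|v)(w)\ge s\|w\|^2$ for all $x\in O$, $v\in\partial\ph(x)$, and $w\in\R^n$.
\end{itemize}
\end{Theorem}

\begin{proof}
Lemma~\ref{lem:def} gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Assume (iii). By Lemma~\ref{lem:def}(e), used at the reference pair itself, $\ph$ satisfies \eqref{eq:point} for all $x\in O$ and $v\in\partial\ph(x)$.

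In the Lipschitz case, every point of $O$ has a subgradient by (F1). Lemma~\ref{lem:schwarz} with $C=O$ gives (i).

In the hypoconvex case, (F3) and Lemma~\ref{lem:schwarz} show that $\ph$ is $s$-convex on the relative interior $C$ of $\dom\ph$. Fix $c\in C$. Given $a,b\in\dom\ph$, write \eqref{eq:sconv} for the points $a^\tau,b^\tau\in C$ from (F3). Since $(1-t)a^\tau+tb^\tau=((1-t)a+tb)^\tau$, letting $\tau\downarrow0$ gives \eqref{eq:sconv} for $a,b$. If $a$ or $b$ lies outside $\dom\ph$, the inequality is trivial.
\end{proof}

\begin{Remark}[on the Lipschitz assumption]
The proof uses only continuity and one subgradient at each point. Thus a function that is finite and continuous on $O$ is $s$-convex there as soon as every $x\in O$ admits \emph{some} $v\in\partial\ph(x)$ with $\cnv\ph(x|v)\ge s$. This locates the obstruction in the counterexample $\ph(x)=-\sqrt{|x|}$ of \cite[Example~3.7]{PR}: the set $\partial\ph(0)$ is empty.
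\end{Remark}

The local version follows directly from Definition~\ref{def:vc}. It is not used elsewhere in this paper.

\begin{Theorem}[local convexity of Lipschitz functions \cite{PR}]\label{thm:local}
Let $\ph$ be Lipschitz around $\ox$. Then $\ph$ is convex on a ball centered at $\ox$ if and only if it is variationally convex at $\ox$ for every $\ov\in\partial\ph(\ox)$.
\end{Theorem}

\begin{proof}
Necessity is part of Lemma~\ref{lem:def}. If sufficiency fails, there are $a_k,b_k\to\ox$ and $t_k\in(0,1)$ such that $x_k:=(1-t_k)a_k+t_kb_k$ satisfies $\ph(x_k)>(1-t_k)\ph(a_k)+t_k\ph(b_k)$. By (F1), after passing to a subsequence we can choose $v_k\in\partial\ph(x_k)$ with $v_k\to\ov\in\partial\ph(\ox)$. Let $\hph$ be the convex function associated with $\ov$ in Definition~\ref{def:vc}. For large $k$ we reach the contradiction
\[
\ph(x_k)=\hph(x_k)\le(1-t_k)\hph(a_k)+t_k\hph(b_k)\le(1-t_k)\ph(a_k)+t_k\ph(b_k).\qedhere
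\]
\end{proof}

\begin{Remark}[on earlier work for functions]\label{rem:fun}
Lemma~\ref{lem:def} consists of the easy directions of equivalences due to Rockafellar \cite{R26a,R26b}. The hard direction, which constructs $\hph$ from \eqref{eq:lower}, is never needed here. Lemma~\ref{lem:schwarz} and its proof are the classical convexity test by second symmetric derivatives; see \cite[Chapter~I]{Zyg} and \cite{Weil}. The closest nonsmooth tests known to us are those of Huang and Ng \cite{HN} and Ginchev and Ivanov \cite{GI} by second-order directional derivatives, and that of Phat \cite[Theorem~3.4]{Phat} by second subderivatives of hypoconvex functions. The last is proved through Moreau envelopes and Rademacher's theorem. Compactness of the subgradients, used in Theorem~\ref{thm:local}, also underlies the original proof of that theorem in \cite{PR}.
\end{Remark}

\section{Convexity of Sets via Squared Distance Functions}\label{sec:set}

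Lemma~\ref{lem:schwarz} needs a finite continuous function, so it cannot be applied to $\delta_\Omega$ near a boundary point. We apply it to $\frac12\dist(\cdot,\Omega)^2$, whose zero set is $\Omega$.

\begin{Theorem}[local convexity of closed sets \cite{PR}]\label{thm:set}
For a nonempty closed set $\Omega\subset\R^n$ with boundary $\bd\Omega$, the following are equivalent:
\begin{itemize}
\item[\bf(i)] $\Omega$ is locally convex.
\item[\bf(ii)] $\cnv\delta_\Omega(x|v)\ge0$ for all $x\in\bd\Omega$ and $v\in N_\Omega(x)$.
\item[\bf(iii)] $d_*^2\delta_\Omega(x|v)(w)\ge0$ for all $x\in\bd\Omega$, $v\in N_\Omega(x)$, and $w\in\R^n$.
\end{itemize}
If these assertions hold and $\Omega$ is connected, then $\Omega$ is convex.
\end{Theorem}

\begin{proof}
Lemma~\ref{lem:def} gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Assume (iii). Then for all $\ox\in\Omega$, $\ov\in N_\Omega(\ox)$, and $\eta>0$ there is $\eps>0$ such that
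\begin{equation}\label{eq:normal}
\la v,y-x\ra\le\eta\|y-x\|^2\quad\text{for all }x,y\in\Omega\cap B(\ox,\eps),\ v\in N_\Omega(x)\cap B(\ov,\eps).
\end{equation}
At boundary points this is Lemma~\ref{lem:def}(e) with $\sigma=-2\eta$. At interior points it holds because all nearby normals vanish.

Fix $\ox\in\Omega$, take the $\eps$ corresponding to $\ov=0$ and $\eta=\frac14$, and put $C:=B(\ox,\eps/2)$. Select a nearest point in $\Omega$ for each point of $C$. For $z,z'\in C$, denote the selected points by $x,x'$, and put
\[
v:=z-x\in N_\Omega(x),\qquad v':=z'-x'\in N_\Omega(x'),
\]
where the inclusions come from (F4). We have $\|v\|\le\|z-\ox\|<\eps/2$ and hence $\|x-\ox\|<\eps$, and likewise for $v'$ and $x'$. Applying \eqref{eq:normal} to both normals gives
\[
\|x'-x\|^2=\la z'-z,x'-x\ra+\la v,x'-x\ra+\la v',x-x'\ra\le\|z'-z\|\,\|x'-x\|+\tfrac12\|x'-x\|^2,
\]
and therefore
\begin{equation}\label{eq:lip}
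\|x'-x\|\le2\|z'-z\|.
\end{equation}
The continuous function $f:=\frac12\dist(\cdot,\Omega)^2$ satisfies
\begin{equation}\label{eq:key}
f(z')-f(z)=\tfrac12\|v'\|^2-\tfrac12\|v\|^2\ge\la v,v'-v\ra=\la v,z'-z\ra-\la v,x'-x\ra.
\end{equation}
Now keep $z$ fixed, let $\eta>0$ be arbitrary, and let $z'\to z$. By \eqref{eq:lip}, $x'\to x$. So \eqref{eq:normal}, this time with $(x,v)$ as the reference pair, gives
\[
\la v,x'-x\ra\le\eta\|x'-x\|^2\le4\eta\|z'-z\|^2\quad\text{for all $z'$ close to $z$}.
\]
Together with \eqref{eq:key}, this shows that $f$ satisfies \eqref{eq:point} at $z$ with $s=0$. By Lemma~\ref{lem:schwarz}, $f$ is convex on $C$. Hence $\Omega\cap C=\{z\in C\mid f(z)\le0\}$ is convex, which proves (i).

\medskip
The final assertion is the Tietze--Nakajima theorem \cite{Nak,Tie}, which \cite{PR} quotes. For completeness we recall its standard proof; compare \cite{BK}. Fix distinct $a,b\in\Omega$. By local convexity, the points that can be joined to $a$ by a polygonal path in $\Omega$ form a relatively open and closed subset of $\Omega$, so $b$ is one of them. Since $\Omega$ is closed, the Arzel\`a--Ascoli theorem and lower semicontinuity of length provide a shortest path from $a$ to $b$ in $\Omega$. Parametrize it by arclength. Near each parameter value it stays in a convex subset of $\Omega$, so it is affine there by minimality. The path is therefore affine throughout, and $[a,b]\subset\Omega$.
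\end{proof}

The uniformity of \eqref{eq:normal} in $(x,v)$ was used only once, to obtain \eqref{eq:lip}. The next example shows that pointwise estimates for the normals $z-x$ would not suffice by themselves.

\begin{Example}
Let $\Omega$ be the union of the two coordinate axes in $\R^2$, and let $x\in\Omega$ be nearest to $z$. If $x=0$, then $z=0$. Otherwise $\Omega$ coincides near $x$ with a line orthogonal to $z-x$. In both cases $\la z-x,y-x\ra=0$ for all $y\in\Omega$ near $x$. Yet $\Omega$ is not locally convex at the origin. Here the nearest point jumps as $z$ crosses a diagonal, so \eqref{eq:lip} fails.
\end{Example}

\begin{Remark}[on earlier work for sets]\label{rem:set}
The derivation of \eqref{eq:lip} is the usual one for sets of positive reach and prox-regular sets; see Federer \cite{Fed} and Poliquin, Rockafellar and Thibault \cite{PRT}. The function $f$ is a Moreau envelope of $\delta_\Omega$, and the plan of proving an envelope convex comes from \cite{KMP,PR}. The simplification is that Lemma~\ref{lem:schwarz} asks only for a one-sided estimate at each point. Thus \eqref{eq:key} takes the place of \cite[Lemma~5.3]{PR}, and smoothness of $f$ need not be established. Reading off $\Omega$ as a sublevel set of $f$ then removes the need for \cite[Theorem~5.1 and Proposition~5.5]{PR}.
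\end{Remark}

\section{Conclusion}\label{sec:end}

The characterizations in \cite{PR} by the variational modulus and by strict second subderivatives, for both functions and sets, follow from the definitions, first-order facts, and a maximum argument in one variable. That paper also gives tests by second-order subdifferentials, strict graphical derivatives, and quadratic bundles. They are deduced there from the theorems reproved above, using the descriptions of variational convexity by those objects. That deduction is unchanged, and we claim no simplification of it.

\end{document}
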